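\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}[Proposition]{Assumption}
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Proposition]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\upG}{\overline{G}}
\newcommand{\lowG}{\underline{G}}

\title{\bf First-order martingale model risk\\ by randomized displacement}
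\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Sauldubois \& Touzi \cite{ST} for the model risk sensitivity of a smooth criterion under the martingale constraint and the standard $p$-Wasserstein distance. Every direction which is tangent to the constraint and has a bounded first component is the conditional mean of an explicit random velocity, along which the model remains exactly a martingale. If the model has a density, this randomization costs nothing at first order. We assume that the model has a density, that its increment has a finite moment of conjugate order, and that the worst-case direction is a limit of such tangent directions. These conditions follow from those of \cite{ST}, except for the moment condition when $p<2$. That condition is implicit in \cite{ST}, and we show that the formula can fail without it.
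\end{abstract}

\noindent{\bf MSC2020.} 49K45, 49Q22.

\smallskip
\noindent{\bf Keywords.} Distributionally robust optimization, martingale constraint, Wasserstein distance, integration by parts.

\section{Introduction}

A pricing model for an asset observed at two dates is a martingale law $\mu$ on $\R^d\times\R^d$, and a position is valued through a criterion $g(\mu)$. As $\mu$ is never known exactly, one asks how fast this value can change under nearby models, and how much of the change can be hedged.

\paragraph*{Model risk through Wasserstein sensitivities.}
Worst-case evaluation over a Wasserstein ball was developed by Mohajerin Esfahani \& Kuhn \cite{EK} and Blanchet \& Murthy \cite{BM}. For stochastic optimization problems, Bartl, Drapeau, Ob{\l}\'oj \& Wiesel \cite{BDOW} identified the derivative of the worst-case value at radius zero with the $\Lb^{p'}(\mu)$ norm of the Wasserstein gradient $\partial_x\delta_mg$. Bartl \& Wiesel \cite{BW} obtained the analogue for the adapted Wasserstein distance.

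\paragraph*{Model risk hedging.}
Sauldubois \& Touzi \cite{ST} consider the worst case $\lowG^\M(r)$ over the martingale laws in the ball of radius $r$, and the worst case $\upG^\M(r)$ over the whole ball after optimal hedging with the gains $h^\otimes(x)=h(x_1)\cdot(x_2-x_1)$. Their central result \cite[Proposition 3.11]{ST} is the formula
\begin{equation}\label{eq:intro}
(\upG^\M)'(0)=(\lowG^\M)'(0)=\inf_h\big\|\partial_x(\delta_mg+h^\otimes)\big\|_{\Lb^{p'}(\mu)},
\end{equation}
under regularity conditions on $g$, on the density and support of $\mu$, and on the worst-case direction $T$. The difficulty is the lower bound, because $X+rT(X)$ need not be a martingale. Their proof smooths $T$, expands the density and conditional mean of the displaced law by a change of variables, and corrects the resulting martingale defect. An Euler--Lagrange equation in a weighted Sobolev space then shows that the correction vanishes in a double limit.

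We know of no other proof. The parallel work of Jiang \& Ob{\l}\'oj \cite{JO} and the later papers of Sauldubois \cite{S1,S2} treat the martingale constraint under causal or adapted distances.

\paragraph*{Our contribution: Randomized displacement.}
We construct competitors which have no martingale defect. Let $X\sim\mu$, and let $\theta=(\theta_1,\theta_2)$ satisfy the linearized martingale constraint, with $\theta_1$ bounded. The proof rests on two facts.
\begin{itemize}
\item There is an explicit random vector $V$ with $\E[V|X]=\theta(X)$ such that $X+rV$ is a martingale for \emph{every} $r$. This takes one integration by parts (Lemma \ref{lem:velocity}).
\item If $\mu$ has a density, the law of $X+rV$ is within $r\|\E[V|X]\|_p+o(r)$ of $\mu$. This comes from the continuity of translations in $\Lb^1$ (Lemma \ref{lem:speed}).
\end{itemize}
For smooth $g$ and $X_2-X_1\in\Lb^{p'}(\mu)$, formula \eqref{eq:intro} follows whenever $T$ is a limit of such fields $\theta$ (Proposition \ref{prop:main}). No smoothness or positivity of the density is used, and no condition on the support. The hypotheses of \cite{ST} provide such an approximation of $T$, so we recover their result for all $d\ge1$ and $p>1$ (Proposition \ref{prop:ST}). The moment condition is automatic for $p\ge2$. For $p<2$ it is used tacitly in \cite{ST} and cannot be removed (Section \ref{sec:moment}).

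The proof occupies Sections \ref{sec:lin} and \ref{sec:standard}, and Section \ref{sec:original} checks that it covers the hypotheses of \cite{ST}. The rest is not needed for it. Section \ref{sec:1d} shows that the condition on $T$ is automatic for a class of one-dimensional models. For completeness we also prove the easier adapted formulas, with the $\ell^p$ cost over the two dates, by a condensed form of the argument of \cite{ST}. We do not revisit the Fredholm equation or the optimal stopping problem studied there.

\paragraph*{Related ideas.}
Blanchet, Wiesel, Zhang \& Zhang \cite{BWZZ} use the fact that adding the same independent noise at both dates preserves martingales. We tilt this noise by an integration by parts weight, of the kind familiar from Stein's identity and the computation of Greeks, see Broadie \& Glasserman \cite{BG} and Fourni\'e et al.\ \cite{F}. Random velocities and their barycentric projections are standard in the geometry of Wasserstein spaces, see Ambrosio, Gigli \& Savar\'e \cite{AGS}. Aussedat \cite{A} studies their initial speed on the real line, and notes that it vanishes for symmetric shifts of an absolutely continuous law. We therefore claim no novelty for Lemma \ref{lem:speed}, nor for the upper bound, which follows \cite{BDOW,ST}. Working with the closure of the hedge gradients is also done in \cite{S1}. To our knowledge, Lemma \ref{lem:velocity} and its use in this problem are new.

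\section{Notations and Definitions}

Let $S:=\R^d$, $\X:=S\times S$, $1<p<\infty$ and $p':=p/(p-1)$. We write $\Lc(\xi)$ for the law of a random vector and $\|\xi\|_p:=\E[|\xi|^p]^{1/p}$. The set $\Pc_p(\X)$ of laws with finite $p$-th moment carries the distance
\[
\W_p(\mu,\mu'):=\inf\{\|X'-X\|_p:\ X\sim\mu,\ X'\sim\mu'\}.
\]
A coupling $(X,X')$ is \emph{causal} if $X_1'$ and $X$ are independent given $X_1$, and \emph{bi-causal} if $(X',X)$ is causal as well. Restricting the infimum to bi-causal couplings defines $\W_p^\ad$.

Let $C^1_b$ be the set of bounded $C^1$ maps on $S$ with bounded Jacobian matrix $\nabla h$. For $h:S\to S$ in $C^1_b$, the gain $h^\otimes(x):=h(x_1)\cdot(x_2-x_1)$ satisfies
\begin{equation}\label{eq:grad}
\partial_xh^\otimes(x)\cdot v=(x_2-x_1)\cdot\nabla h(x_1)v_1+h(x_1)\cdot(v_2-v_1),\qquad v\in\X.
\end{equation}
Let $\M\subset\Pc_p(\X)$ be the set of martingale laws. A law $\nu\in\Pc_p(\X)$ belongs to $\M$ if and only if $\nu(h^\otimes)=0$ for all $h\in C^1_b$.

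We fix $\mu\in\M$, with first marginal $\mu_1$. The letter $X$ always denotes a random vector of law $\mu$, and
\[
Y:=X_2-X_1,\qquad \E_1[\,\cdot\,]:=\E[\,\cdot\,|X_1].
\]
Inside norms and expectations, functions on $\X$ and on $S$ are evaluated at $X$ and $X_1$, unless another argument is shown.

A \emph{linear functional derivative} of $g:\Pc_p(\X)\to\R$ is a continuous map $\delta_mg:\Pc_p(\X)\times\X\to\R$, bounded by $C(1+|x|^p)$ locally uniformly in the measure, such that
\[
g(\nu')-g(\nu)=\int_0^1\!\!\int_\X\delta_mg\big(\nu+\lambda(\nu'-\nu),x\big)\,(\nu'-\nu)(\dd x)\,\dd\lambda,\qquad\nu,\nu'\in\Pc_p(\X).
\]

We use one textbook result from optimal transport, the Benamou--Brenier inequality \cite[Theorem 8.3.1]{AGS}. Suppose that a weakly continuous curve $(\nu_t)$ in $\Pc_p(\X)$ solves $\partial_t\nu_t+\mathrm{div}(b_t\nu_t)=0$ in the sense of distributions, for a Borel vector field $b$ with $t\mapsto\|b_t\|_{\Lb^p(\nu_t)}$ locally integrable. Then
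\begin{equation}\label{eq:BB}
\W_p(\nu_0,\nu_r)\le\int_0^r\|b_t\|_{\Lb^p(\nu_t)}\,\dd t.
\end{equation}

\section{Main Results}

The criterion is subject to the same condition as in \cite{ST}.

\begin{Assumption}\label{ass:g}
The derivative $\delta_mg$ exists and is $C^1$ in $x$. Its gradient $\partial_x\delta_mg$ is jointly continuous and bounded by $C(1+|x|^{p-1})$, locally uniformly in the measure.
\end{Assumption}

We set $\gamma:=\partial_x\delta_mg(\mu,\cdot)\in\Lb^{p'}(\mu)$. The upper and lower robust values are
\begin{equation}\label{eq:G}
\upG^\M(r):=\inf_{h\in C^1_b}\ \sup_{\W_p(\mu,\mu')\le r}\{g(\mu')+\mu'(h^\otimes)\},
\qquad
\lowG^\M(r):=\sup_{\mu'\in\M,\ \W_p(\mu,\mu')\le r}g(\mu').
\end{equation}
They satisfy $g(\mu)\le\lowG^\M(r)\le\upG^\M(r)$, with equalities at $r=0$. Derivatives at the origin are right derivatives.

\subsection{Adapted Wasserstein Model Deviation}\label{sec:adstate}

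In this subsection and its proof only, the norm of an $\X$-valued random vector is given by $\|\xi\|_a^a=\|\xi_1\|_a^a+\|\xi_2\|_a^a$ for $a\in\{p,p'\}$, including in the definition of $\W_p^\ad$. The adapted first-order conditions of \cite{ST} correspond to this convention, which changes nothing for $p=2$.

We consider hedges $h^\otimes(x)+f(x_1)-\mu_1(f)$, with $h,f\in C^1_b$, in three cases:
\begin{itemize}
\item $\mathrm C=\M$: here $f=0$, and the constraint is $\mu'\in\M$;
\item $\mathrm C=\mathrm m_1$: here $d=1$, $h=0$, and the constraint is $\mu_1'=\mu_1$ (in this case $\mu\in\Pc_p(\X)$ need not be a martingale law);
\item $\mathrm C=(\M,\mathrm m_1)$: here $d=1$, both hedges are allowed, and both constraints are imposed.
\end{itemize}
Define $\upG^{\rm C}_\ad$ and $\lowG^{\rm C}_\ad$ as in \eqref{eq:G}, with these hedges and constraints and the distance $\W_p^\ad$. Let $\gamma^\ad:=(\E_1[\gamma_1],\gamma_2)$.

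\begin{Proposition}[{\cite[Propositions 3.3 and 3.15]{ST}}]\label{prop:ad}
Under Assumption \ref{ass:g}, in each of the three cases, both values are differentiable at the origin and
\[
(\upG^{\rm C}_\ad)'(0)=(\lowG^{\rm C}_\ad)'(0)=\min_{h,f\in\Lb^{p'}(\mu_1)}\big\|\gamma^\ad+(f-h,\,h)\big\|_{p'},
\]
where $f=0$ if $\mathrm C=\M$, and $h=0$ if $\mathrm C=\mathrm m_1$.
\end{Proposition}

\subsection{Wasserstein Model Deviation}

\begin{Assumption}\label{ass:mu}
The law $\mu$ has a Lebesgue density $q$, and $\|Y\|_{p'}<\infty$.
\end{Assumption}

We denote by $q_1$ the density of $\mu_1$. Let $\Hc$ be the closure of $\{\partial_xh^\otimes:h\in C^1_b\}$ in $\Lb^{p'}(\mu)$. The \emph{tangent fields} form its annihilator:
\[
\Tc:=\big\{\theta\in\Lb^p(\mu):\ \E[\partial_xh^\otimes\cdot\theta]=0\text{ for all }h\in C^1_b\big\},
\qquad
\Tc_b:=\{\theta\in\Tc:\ \theta_1\text{ is bounded}\}.
\]
By uniform convexity, $\gamma+\Hc$ has a unique element $\Psi$ of minimal norm, so that $\Psi-\gamma$ is the unique optimal hedge in the relaxation $\Hc$. The \emph{worst-case direction} is
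\begin{equation}\label{eq:T}
T:=\frac{|\Psi|^{p'-2}\,\Psi}{\|\Psi\|_{p'}^{p'-1}},\qquad\text{with }T:=0\text{ if }\Psi=0.
\end{equation}
Differentiating the norm at its minimum shows that $T$ annihilates $\Hc$. Hence
\begin{equation}\label{eq:dual}
T\in\Tc,\qquad\|T\|_p\le1,\qquad\E[\gamma\cdot T]=\E[\Psi\cdot T]=\|\Psi\|_{p'}.
\end{equation}

\begin{Assumption}\label{ass:T}
The field $T$ lies in the closure of $\Tc_b$ in $\Lb^p(\mu)$.
\end{Assumption}

\begin{Proposition}\label{prop:main}
Under Assumptions \ref{ass:g}, \ref{ass:mu} and \ref{ass:T}, both values \eqref{eq:G} are differentiable at the origin, and
\[
(\upG^\M)'(0)=(\lowG^\M)'(0)=\inf_{h\in C^1_b}\|\gamma+\partial_xh^\otimes\|_{p'}=\|\Psi\|_{p'}.
\]
\end{Proposition}

We now state the result in its original form. Let $H^{p'}_{\mu_1}$ be the completion of the smooth maps $h:S\to S$ of finite norm
\[
\|h\|_H:=\E\big[|h(X_1)|^{p'}+|\nabla h(X_1)|^{p'}|Y|^{p'}\big]^{1/p'}.
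\]
By \eqref{eq:grad}, $h\mapsto\partial_xh^\otimes$ extends continuously from $H^{p'}_{\mu_1}$ to $\Lb^{p'}(\mu)$. Conditions (i) and (ii) below are contained in Assumptions 3.6 and 3.9 of \cite{ST}, whose remaining parts are not needed.

\begin{Proposition}[{\cite[Proposition 3.11]{ST}}]\label{prop:ST}
Let Assumptions \ref{ass:g} and \ref{ass:mu} hold. Let $h_\M$ minimize $\|\gamma+\partial_xh^\otimes\|_{p'}$ over $H^{p'}_{\mu_1}$, and define $\hat T$ by \eqref{eq:T} with $\gamma+\partial_xh_\M^\otimes$ in place of $\Psi$. Assume that:
\begin{itemize}
\item[\rm(i)] $q$ is $C^1$ in $x_1$, with $q$ and $\partial_{x_1}q$ bounded;
\item[\rm(ii)] $\hat T_1$ is the limit in $\Lb^p(\mu)$ of smooth maps $T_1^n$, compactly supported in the interior of the support of $\mu$, such that for $j=1,\dots,d$ the functions
\[
\beta_j^n:=\mathrm{div}\,\alpha_j^n+\nabla\ln q_1\cdot\alpha_j^n,\qquad\text{where }\alpha_j^n:=\E_1[Y_jT_1^n],
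\]
are defined $\mu_1$-a.e.\ and converge in $\Lb^p(\mu_1)$.
\end{itemize}
Then $\hat T=T$, Assumption \ref{ass:T} holds, and
\[
(\upG^\M)'(0)=(\lowG^\M)'(0)=\big\|\partial_x\big(\delta_mg(\mu,\cdot)+h_\M^\otimes\big)\big\|_{\Lb^{p'}(\mu)}.
\]
\end{Proposition}

\begin{Remark}
We record how this statement matches that of \cite{ST}.

\noindent$\bullet$ The condition $\|Y\|_{p'}<\infty$ follows from $\mu\in\Pc_p(\X)$ if $p\ge2$. It is not listed in \cite{ST}, but Lemma 6.5 there treats $C^1_b$ as a subset of the weighted Sobolev space, which requires it.

\noindent$\bullet$ The space $H^{p'}_{\mu_1}$ is built from maps which are smooth on all of $S$, as in the proof of that lemma. The support condition in (ii) is also stated in the sense in which the proof in \cite{ST} uses it.

\noindent$\bullet$ Assumption 3.9 of \cite{ST} is a condition on $h_\M$, and so presupposes this minimizer. Proposition \ref{prop:main} does not need it, since $\Psi$ always exists.
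\end{Remark}

\section{Examples for Specific $\mu$}

This section examines the assumptions. It is not used in the proofs of the main results.

\subsection{One-dimensional Models}\label{sec:1d}

We do not know whether Assumption \ref{ass:T} can be dropped in general. It can in the following class, which contains the Bachelier and Black--Scholes models.

\begin{Proposition}
Let $d=1$ and let Assumption \ref{ass:mu} hold. Suppose that $q_1$, $\E_1|Y|$ and $\E_1[|Y|^{p'}]$ are continuous and positive on an open interval $I$ with $\mu_1(I)=1$. Then $\Tc_b$ is dense in $\Tc$. In particular, \eqref{eq:intro} holds for every $g$ satisfying Assumption \ref{ass:g}.
\end{Proposition}

\begin{proof}
Describe a field by $u:=\theta_1$ and $w:=\theta_2-\theta_1$. The functions $A:=q_1\E_1[Yu]$ and $B:=q_1\E_1[w]$ are integrable on $\R$. By \eqref{eq:grad}, the field is tangent if and only if $A'=B$ in the sense of distributions. In that case $A$ is absolutely continuous and vanishes off $I$ and at infinity, so $\{|A|\ge1/n\}$ is a compact subset of $I$.

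Take compact sets $K_n\uparrow I$. Let $a_n:=(1-1/(n|A|))^+$ where $A\ne0$, and $a_n:=\mathbf 1_{K_n}$ where $A=0$. Since $A'=0$ a.e.\ on $\{A=0\}$, we have $(a_nA)'=\mathbf 1_{\{a_n>0\}}B$ a.e. The pairs $(a_nu,\mathbf 1_{\{a_n>0\}}w)$ are therefore tangent, and they converge to $(u,w)$. So we may assume that $u=0$ for $X_1$ outside a compact set $K\subset I$.

Now keep $w$ and replace $u$ by
\[
u^n:=u\mathbf 1_{\{|u|\le n\}}+\mathrm{sgn}(Y)\,c_n,\qquad c_n:=\E_1\big[Yu\mathbf 1_{\{|u|>n\}}\big]\big/\E_1|Y|.
\]
This leaves $A$ unchanged. The function $c_n$ vanishes off $K$ and satisfies $|c_n|\le n+|A|/(q_1\E_1|Y|)$, so $u^n$ is bounded. The conditional H\"older inequality gives $\|c_n\|_p\le C_K\|u\mathbf 1_{\{|u|>n\}}\|_p\to0$, so $u^n\to u$.
\end{proof}

\subsection{A Model without the Conjugate Moment}\label{sec:moment}

Let $d=1$ and $1<p<2$. Take independent random variables $N,\sigma,U$ as follows: $\Pb(N=1)=\Pb(N=-1)=\frac14$ and $\Pb(N=k)=2^{-k}$ for $k\ge2$; $\sigma$ is a fair sign; and $U=(U_1,U_2)$ has a smooth radial density, positive exactly on the open unit disc. Define $\mu\in\M$ by
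\[
X_1:=3N+U_1,\qquad Y:=U_2+\sigma2^{N/2}\mathbf 1_{\{N\ge2\}}.
\]
Its density is smooth, bounded, and has bounded derivatives. Its support is a locally finite union of disjoint ellipses, and $q_1\E_1[|Y|^{p'}]$ is continuous. Thus Assumption 3.6 of \cite{ST} holds, although $\|Y\|_{p'}=\infty$.

The variable $s:=N\mathbf 1_{\{|N|=1\}}$ is a locally constant function of $X_1$. Let $g(\nu):=\nu(\phi)$, where $\phi\in C_c^\infty(\X)$ has gradient $\gamma=(0,s)$ on the support of $\mu$. The hedge $h_\M:=-s/2$ gives $\gamma+\partial_xh_\M^\otimes=(s,s)/2$. The corresponding $\hat T$ is proportional to $(s,s)$ and annihilates all hedge gradients, so $h_\M$ is optimal, with value $2^{-1/p'}/\sqrt2$. Assumption 3.9 of \cite{ST} holds with radial cutoffs $T_1^n=\chi_n(|U|)\hat T_1$, because $\E_1[YT_1^n]=\E_1[Y\hat T_1]=0$.

For $k\ge2$, set $t:=2^{1-k/2}$ and define $X'$ by
\[
X_1':=X_1\mathbf 1_{\{N\ne k\}}+(U_1-3\sigma)\mathbf 1_{\{N=k\}},\qquad X_2'-X_1':=Y+ts.
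\]
This is a martingale, since $t/4=2^{-k-1}2^{k/2}$. As $k\to\infty$, we have $\|X'-X-t\gamma\|_p=O(k2^{-k/p})=o(t)$. Hence $\|X'-X\|_p=2^{-1/p}t+o(t)$, while $g(\Lc(X'))-g(\mu)=t/2+o(t)$. Therefore
\[
\limsup_{r\downarrow0}\frac{\lowG^\M(r)-g(\mu)}r\ge2^{-1/p'}>\frac{2^{-1/p'}}{\sqrt2},
\]
and \eqref{eq:intro} fails.

\section{Proofs}

\subsection{Linearization}\label{sec:lin}

\begin{Lemma}\label{lem:taylor}
Let Assumption \ref{ass:g} hold. As $\|\xi\|_p\to0$, uniformly over the pairs $(X,\xi)$ with $X\sim\mu$,
\begin{equation}\label{eq:taylor}
g(\Lc(X+\xi))=g(\mu)+\E[\gamma\cdot\xi]+o(\|\xi\|_p).
\end{equation}
If $\|Y\|_{p'}<\infty$, then also $\E[h^\otimes(X+\xi)]=\E[\partial_xh^\otimes\cdot\xi]+o(\|\xi\|_p)$ for each $h\in C^1_b$.
\end{Lemma}

\begin{proof}
With $\mu^\lambda:=(1-\lambda)\mu+\lambda\Lc(X+\xi)$, and since $\mu(h^\otimes)=0$,
\begin{align*}
g(\Lc(X+\xi))-g(\mu)&=\int_0^1\!\!\int_0^1\E\big[\partial_x\delta_mg(\mu^\lambda,X+s\xi)\cdot\xi\big]\,\dd s\,\dd\lambda,\\
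\E[h^\otimes(X+\xi)]&=\int_0^1\E\big[Y\cdot\nabla h(X_1+s\xi_1)\xi_1+h(X_1+\xi_1)\cdot(\xi_2-\xi_1)\big]\,\dd s.
\end{align*}
Take any sequence of pairs with $\|\xi\|_p\to0$, realized with the same $X$. As $\W_p(\mu^\lambda,\mu)\le\|\xi\|_p$, the coefficients of $\xi$ converge in measure to $\gamma$ and to $\partial_xh^\otimes$. Their $p'$-th powers are bounded by $C(1+|X|^p+|\xi|^p)$ and $C(1+|Y|^{p'})$ respectively, hence are uniformly integrable. The coefficients thus converge in $\Lb^{p'}$, and H\"older's inequality concludes.
\end{proof}

\subsection{The adapted Wasserstein sensitivities}

\begin{proof}[Proof of Proposition \ref{prop:ad}]
In each case the admissible fields $(f-h,h)$ form a closed subspace $\Hc^\ad$ of $\Lb^{p'}(\mu)$. Let $\Psi^\ad$ be the element of minimal norm in $\gamma^\ad+\Hc^\ad$, and let $L$ be its norm.

\smallskip\noindent{\bf Step 1.} We prove the upper bound. If $(X,X+\xi)$ is causal, then $\E[\gamma\cdot\xi]=\E[\gamma^\ad\cdot\xi]$ and $\E[h(X_1+\xi_1)\cdot Y]=0$. By bounded convergence, the expected gain of the hedge is then
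\[
\E\big[h(X_1+\xi_1)\cdot(\xi_2-\xi_1)+f(X_1+\xi_1)-f(X_1)\big]=\E[(f'-h,h)\cdot\xi]+o(\|\xi\|_p).
\]
Add \eqref{eq:taylor} and apply H\"older's inequality. The fields $(f'-h,h)$ with admissible $h,f\in C^1_b$ are dense in $\Hc^\ad$, so $\upG^{\rm C}_\ad(r)\le g(\mu)+rL+o(r)$.

\smallskip\noindent{\bf Step 2.} We prove the lower bound, assuming as we may that $L>0$. Set $\theta_i:=L^{1-p'}|\Psi^\ad_i|^{p'-2}\Psi^\ad_i$ for $i=1,2$. As in \eqref{eq:dual}, $\theta$ has norm one, annihilates $\Hc^\ad$, and satisfies $\E[\gamma\cdot\theta]=L$, because $\theta_1$ depends on $X_1$ only. In particular $\E_1[\theta_2-\theta_1]=0$ if $h$ is allowed, and $\theta_1=0$ if $f$ is allowed. So $X':=X+r\theta$ satisfies the constraints, and the coupling is bi-causal if $\theta_1=0$.

In the remaining case $\mathrm C=\M$, we encode $X_1$ in a small perturbation, as in \cite{BW,BWZZ}. Fix a homeomorphism $\kappa:S\to(0,1)^d$. Shift both dates of $X'$ by the same function of $X_1$, so that
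\[
X_1'=r^2\big(\lfloor r^{-2}(X_1+r\theta_1)\rfloor+\kappa(X_1)\big),
\]
with integer parts taken coordinatewise. The shift is at most $\sqrt d\,r^2$. Now $X_1'$ and $X_1$ generate the same $\sigma$-field, so the coupling is bi-causal and $X'$ is a martingale.

In all cases $\Lc(X')$ is admissible and lies within $r+O(r^2)$ of $\mu$. By \eqref{eq:taylor}, its value is $g(\mu)+rL+o(r)$. Since $\lowG^{\rm C}_\ad\le\upG^{\rm C}_\ad$, the result follows.
\end{proof}

\subsection{The standard Wasserstein martingale sensitivity}\label{sec:standard}

Assumption \ref{ass:mu} is in force in this subsection.

\begin{Lemma}\label{lem:velocity}
For every $\theta\in\Tc_b$ there is a pair $(X,V)$ with $X\sim\mu$ and $\|V\|_p<\infty$ such that
\[
\E[V|X]=\theta(X)\qquad\text{and}\qquad\Lc(X+rV)\in\M\quad\text{for all }r\ge0.
\]
\end{Lemma}

\begin{proof}
Fix $K>2\sup|\theta_1|$. Let $\rho$ be the probability density on $S$ proportional to $e^{-|z|/K}$, and set
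\[
\Lambda(x,z):=1-\theta_1(x)\cdot\nabla\ln\rho(z)\in\big[\tfrac12,\tfrac32\big].
\]
For every $C^1$ map $F$ with bounded derivative, integration by parts gives
\begin{equation}\label{eq:ibp}
\int F(z)\Lambda(x,z)\rho(z)\,\dd z=\int\big(F(z)+\nabla F(z)\theta_1(x)\big)\rho(z)\,\dd z.
\end{equation}
The choice $F=1$ shows that $\Lambda(x,\cdot)\rho$ is a probability density. Given $X$, draw $Z$ with density $\Lambda(X,\cdot)\rho$, and define
\[
V_1:=Z,\qquad V_2:=Z+\frac{\theta_2(X)-\theta_1(X)}{\Lambda(X,Z)}.
\]
The bounds on $\Lambda$ give $\|V\|_p<\infty$. The choice $F(z)=z$ gives $\E[Z|X]=\theta_1$, and $\E[1/\Lambda(X,Z)|X]=\int\rho=1$. Hence $\E[V|X]=\theta$.

Let $h\in C^1_b$. The map $h_r:=\int h(\cdot+rz)\rho(z)\,\dd z$ is again in $C^1_b$. By \eqref{eq:ibp} with $F(z)=h(X_1+rz)$, and then \eqref{eq:grad},
\begin{align*}
\E[h^\otimes(X+rV)|X]
&=\int h(X_1+rz)\cdot\big(\Lambda(X,z)Y+r(\theta_2-\theta_1)\big)\rho(z)\,\dd z\\
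&=Y\cdot(h_r+r\nabla h_r\,\theta_1)+r\,h_r\cdot(\theta_2-\theta_1)\\
&=h_r^\otimes+r\,\partial_xh_r^\otimes\cdot\theta.
\end{align*}
The first term has mean zero because $\mu\in\M$, and the second because $\theta\in\Tc$.
\end{proof}

\begin{Lemma}\label{lem:speed}
For every pair $(X,V)$ with $X\sim\mu$ and $\|V\|_p<\infty$,
\[
\limsup_{r\downarrow0}\frac1r\,\W_p\big(\mu,\Lc(X+rV)\big)\le\big\|\E[V|X]\big\|_p.
\]
\end{Lemma}

\begin{proof}
Both sides are $1$-Lipschitz in $V\in\Lb^p$, so we may assume that $V$ takes finitely many values $v^1,\dots,v^k$. The measure $\Pb(X\in\cdot\,,V=v^i)\le\mu$ has a density $f^i$. With $f_t^i:=f^i(\cdot-tv^i)$, the law $\nu_t:=\Lc(X+tV)$ has density $\sum_if_t^i$. As $\partial_tf_t^i+\mathrm{div}(v^if_t^i)=0$, inequality \eqref{eq:BB} applies with $b_t:=\sum_iv^if_t^i/\sum_if_t^i$. Moreover,
\[
\|b_t\|_{\Lb^p(\nu_t)}^p=\int_\X\Phi(f_t^1,\dots,f_t^k)\,\dd x,
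\qquad
\Phi(a):=\frac{|\sum_ia_iv^i|^p}{(\sum_ia_i)^{p-1}},\quad\Phi(0):=0.
\]
On $\R_+^k$, the function $\Phi$ is homogeneous of degree one and $C^1$ away from the origin, hence Lipschitz. Since $f_t^i\to f^i$ in $\Lb^1(\dd x)$ as $t\to0$, we get $\|b_t\|_{\Lb^p(\nu_t)}\to\|b_0\|_{\Lb^p(\mu)}=\|\E[V|X]\|_p$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
{\bf Step 1.} We prove the upper bound. Fix $h\in C^1_b$. Every law in the ball of radius $r$ is of the form $\Lc(X+\xi)$ with $\|\xi\|_p\le r$. By Lemma \ref{lem:taylor} and H\"older's inequality, $\upG^\M(r)\le g(\mu)+r\|\gamma+\partial_xh^\otimes\|_{p'}+o(r)$. As $h$ is arbitrary,
\[
\limsup_{r\downarrow0}\frac{\upG^\M(r)-g(\mu)}r\le\|\Psi\|_{p'}.
\]

\noindent{\bf Step 2.} We prove the lower bound. Let $\theta\in\Tc_b$ with $\|\theta\|_p<1$, and take $V$ from Lemma \ref{lem:velocity}. Then $\Lc(X+rV)$ is a martingale law, and by Lemma \ref{lem:speed} it lies in the ball of radius $r$ for all small $r$. By \eqref{eq:taylor},
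\[
\liminf_{r\downarrow0}\frac{\lowG^\M(r)-g(\mu)}r\ge\E[\gamma\cdot V]=\E[\gamma\cdot\theta].
\]
Since $\Tc_b$ is a vector space and $\|T\|_p\le1$, Assumption \ref{ass:T} allows us to let $\theta\to T$. By \eqref{eq:dual}, the right-hand side tends to $\|\Psi\|_{p'}$. We conclude with $\lowG^\M\le\upG^\M$.
\end{proof}

\subsection{The original hypotheses}\label{sec:original}

\begin{proof}[Proof of Proposition \ref{prop:ST}]
{\bf Step 1.} We identify the minimizers. Every $C^1$ map $h$ with $\|h\|_H<\infty$ is a $\|\cdot\|_H$-limit of maps in $C_c^\infty$. Indeed, replacing each component $h_j$ by $n\arctan(h_j/n)$ reduces to bounded $h$. Multiplying by a smooth cutoff $\chi(\cdot/n)$ reduces to compact support, and one then mollifies. Each approximation converges by dominated convergence, because $\|Y\|_{p'}<\infty$.

It follows that $\{\partial_xh^\otimes:h\in H^{p'}_{\mu_1}\}$ is a dense subspace of $\Hc$. By uniqueness of $\Psi$, we get $\gamma+\partial_xh_\M^\otimes=\Psi$ and $\hat T=T$.

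\smallskip\noindent{\bf Step 2.} We check Assumption \ref{ass:T}. By (i), the map $q_1\alpha_j^n=\int(x_2-x_1)_j\,T_1^nq\,\dd x_2$ is Lipschitz with compact support. Its divergence equals $q_1\beta_j^n$ a.e. On $\{q_1>0\}$ this is the product rule. On $\{q_1=0\}$ it holds because a Lipschitz map has zero derivative a.e.\ on its zero set. Integrating by parts and passing to the limit, with $\beta:=\lim\beta^n$, we obtain for all $h\in C^1_b$
\[
\E[Y\cdot\nabla h\,T_1^n]=-\E[h\cdot\beta^n],\qquad\E[Y\cdot\nabla h\,T_1]=-\E[h\cdot\beta].
\]
Define $\theta^n:=(T_1^n,\ T_2+T_1^n-T_1+\beta^n-\beta)$. By \eqref{eq:grad},
\[
\E[\partial_xh^\otimes\cdot(\theta^n-T)]=\E[Y\cdot\nabla h\,(T_1^n-T_1)]+\E[h\cdot(\beta^n-\beta)]=0.
\]
As $T\in\Tc$ and $T_1^n$ is bounded, $\theta^n$ belongs to $\Tc_b$. Since $\theta^n\to T$ in $\Lb^p(\mu)$, Proposition \ref{prop:main} applies.
\end{proof}

\end{document}
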